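# On Correlation Detection and Alignment Recovery of Nested Gaussian Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two Gaussian databases whose rows are arranged in groups, groups of groups, and so on for $h$ levels, with the labels erased at every level. In a flat database, weak correlation cannot be detected however many rows are available. We prove that in a nested database every nonzero correlation becomes detectable, and we locate the transition to within a bounded number of levels. With $d$ features, a weak correlation $\rho$, and $n$ members in each group, the critical depth is

$$H=\frac{2\arctan(1/\sqrt d)}{\sqrt d\,\rho^2}+\kappa_n\log\frac1{d\rho^2},$$

where $\kappa_2=1$ and $\kappa_n=1/3$ for every $n\ge3$. Alignment recovery has its own transition, $\log^*n$ levels higher. Groups above that height can be re-identified, and groups below it cannot. An algorithm of essentially quadratic complexity attains both limits. Inside the critical window, we show that for fixed $n$ the optimal trade-off between the two error probabilities converges to a universal curve. For $n=2$, this curve is given by the critical directed polymer on the diamond lattice.

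## 1 Introduction

In correlation detection, one must decide whether two anonymized databases describe the same subjects. In alignment recovery, one must find which rows belong together. Tamir [1] treats the two tasks jointly, by making a local decision on each pair of rows and then counting and cleaning these decisions.

The example that motivates [1] has more structure than the model analyzed there. It involves a *collection* of anonymized databases, in which one first matches the databases and then the rows inside them. The hidden relabeling is then a permutation of permutations. In this work we formulate that problem for any number of levels, and determine its detection and recovery limits under weak correlation.

One might expect weak correlation to stay hidden. The relabeling has an entropy of about $\log2$ or more per row, whereas a matched pair of rows shares only about $d\rho^2/2$ nats. Moreover, a flat database of any size is undetectable when $d\rho^2\to0$. Nevertheless, each level of nesting leaks a little information, and the leaks compound. Our contributions are the following.

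1. Reliable detection is possible if and only if $h-H\to\infty$, and no test beats guessing asymptotically if $h-H\to-\infty$. The bounds are non-asymptotic and uniform in $n$, $d$ and $\rho$ (Theorem 1).
2. The alignment can be recovered down to height $H+\log^*n+O(1)$, and no further (Theorem 2).
3. In the critical window, the likelihood ratio has a limit law that depends only on $n$ and on its variance. This gives the entire limiting error trade-off (Theorem 3).

All three results extend to a class of non-Gaussian records.

### 1.1 Related Work

Alignment of flat Gaussian databases was studied in [2], and detection in [1, 3, 4]. Jiao, Wu and Xu [5] found the sharp detection threshold, using the spectral second-moment formula of Bai and Hsing [6]. Recent work adds an unknown linear map to the flat model [7, 8].

Correlation tests for unlabeled Galton–Watson trees arise in graph alignment [9, 10]. There the signal is the shape of the tree, and detection fails at all depths when the squared correlation is below Otter's constant. Our Lemma 1 iterates the formula of [5, 6], in the spirit of the recursive diagonalization in [10].

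Several of our ideas come from marginally relevant disorder in statistical physics. Quadratic statistics that gain equally from every scale were introduced by Giacomin, Lacoin and Toninelli [11], and used on hierarchical lattices by Lacoin and Moreno [12]. For polymers on the diamond lattice, a tangent-type blow-up of the variance appears in [13]. The logarithmic correction and the critical limit law for those polymers are due to Clark [14, 15]. These models have independent disorder. In ours, the $N^2$ local likelihood ratios are generated by only $2N$ rows, and this dependence changes the leading constant of the threshold.

### 1.2 Outline

Section 2 fixes notation and Section 3 defines the problem. Section 4 presents the algorithm and the two main theorems. Section 5 treats the critical window, and Section 6 compares the results with those for flat databases. The proofs are in the Appendixes.

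## 2 Notation Conventions

Logarithms are natural, and $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value of at most 1. We write $(n)_m=n!/(n-m)!$, and $\operatorname{per}$ for the permanent. For a random variable $Z$, we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\asymp$ do not depend on $n,d,\rho,h$.

## 3 Motivations, Settings, Problem Formulation, and Prior Work

### 3.1 Motivations

Records are often released together with their grouping: measurements within visits, visits within patients, patients within clinics. Anonymization replaces the identifiers at every level, but it keeps track of which items lie in the same group. We ask whether two such releases can be linked, and at what resolution.

### 3.2 Settings and Problem Formulation

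Consider the rooted tree of depth $h$ in which each internal node has $n\ge2$ children. Its $N=n^h$ leaves have height 0 and its root has height $h$. The children of $v$ are $v_1,\dots,v_n$. Let $\mathcal G$ be the automorphism group of the tree.

Each leaf $i$ carries rows $X_i,Y_i\sim\mathcal N(0,I_d)$. The hypotheses are as follows.

- $\mathsf H_0$: all $2N$ rows are independent.
- $\mathsf H_1$: for some unknown $\sigma\in\mathcal G$, the pairs $(X_i,Y_{\sigma(i)})$ are IID and jointly Gaussian, with cross-covariance $\rho I_d$, where $\rho>0$ is known.

The case $h=1$ is the model of [1, 3]. For a possibly randomized test, $P_{\rm FA}$ is the type-I error probability and $P_{\rm MD}$ is the type-II error probability, maximized over $\sigma$. The optimal risk is $R=\min(P_{\rm FA}+P_{\rm MD})$. In alignment recovery, the goal is to estimate $\sigma(v)$ for the nodes $v$ of a given height.

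Let $L_0(i,j)$ be the likelihood ratio of a matched pair against an independent pair, evaluated at $(X_i,Y_j)$. For nodes $v,w$ of height $k+1$, define

$$L_{k+1}(v,w)=\frac1{n!}\operatorname{per}\big[L_k(v_i,w_j)\big]_{i,j=1}^n.\tag{1}$$

At the roots, $L_h$ is the likelihood ratio for a uniformly distributed $\sigma$. It is invariant under $\mathcal G$, so thresholding it is also optimal for the worst $\sigma$. In particular, $R=\mathbb E_0\min\{1,L_h\}$. We set $\chi_k=\mathbb E_0(L_k-1)^2$.

Throughout, we assume $d\rho^2\le1/20$. The achievability results carry over to larger correlations by adding noise. Define

$$H=\frac{2\arctan(1/\sqrt d)}{\sqrt d\,\rho^2}+\kappa_n\log\frac1{d\rho^2},\qquad H^*=H+\log^*n,\tag{2}$$

where $\kappa_2=1$ and $\kappa_n=1/3$ for $n\ge3$.

### 3.3 Prior Work

For $h=1$ and $n\to\infty$, the risk can vanish only if $d\rho^2\to\infty$ or $\rho\to1$ [5], and it tends to one if $d\rho^2\to0$ [4, 5]. Exact recovery at small $\rho$ requires $d\rho^2$ to be about $4\log n$ [2]. Thus neither task can be performed reliably on a flat database in our regime.

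## 4 Joint Detection and Alignment Recovery

### 4.1 The Proposed Algorithm

The algorithm moves up the tree. At each height it keeps a table indexed by pairs $(v,w)$, with $v$ from the first database and $w$ from the second.

A *local test* is a function $\phi(v,w)\in[0,1]$ of the data below $v$ and $w$. Its *advantage* is its mean on a matched pair minus its mean on an independent pair. To *center* it, attach to every node $v$ of that height, in both databases, an independently simulated copy $\tilde v$ of everything that $v$ carries. Then put

$$K(v,w)=\phi(v,w)-\phi(v,\tilde w)-\phi(\tilde v,w)+\phi(\tilde v,\tilde w).\tag{3}$$

The simulated data are from then on regarded as part of the node. We have $|K|\le2$. On a matched pair, the mean of $K$ is the advantage of $\phi$. On an independent pair, $K$ has conditional mean zero given either node. We call this last property *degeneracy*.

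**Stage I: soft scores.** Let $r=\min\{n,3\}$ and $S_0=L_0-1$. Up to height $k_1=\lfloor H\rfloor$, compute

$$S_{k+1}(v,w)=\sum_{m=1}^r\frac1{m!\,(n)_m}\sum_{\mathbf i,\mathbf j}\ \prod_{s=1}^mS_k(v_{i_s},w_{j_s}),\tag{4}$$

where $\mathbf i$ and $\mathbf j$ each range over the $m$-tuples of distinct indices. With $r=n$, this recursion would produce exactly $L_k-1$.

Let $u_k=\mathbb E_0S_k^2$. For a large constant $B$, let $\bar S_k$ be $S_k$ clipped to $[-B\sqrt{u_k},B\sqrt{u_k}]$. The local test is $\phi_k=\frac12+\bar S_k/(2B\sqrt{u_k})$. We will show that the advantage of $\phi_{k_1}$ is at least a constant $\delta_1>0$.

**Stage II: counting pairs.** Center $\phi_{k_1}$. Let $\mathcal P_s(v)$ be the set of ordered pairs of height-$k_1$ nodes below $v$ whose lowest common ancestor has height $k_1+s$. Define

$$T_s(v,w)=\frac1{|\mathcal P_s(v)|}\sum_{(i,i')\in\mathcal P_s(v)}\ \sum_{(j,j')\in\mathcal P_s(w)}K(i,j)K(i',j').\tag{5}$$

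At height $k_1+m$, accept $(v,w)$ if $\sum_{s=1}^mT_s(v,w)\ge m\delta_1^2/2$.

**Stage III: counting dots.** Center the current test. One level higher, accept $(v,w)$ if $\frac1n\sum_{i,j}K(v_i,w_j)\ge3/8$. This is a centered form of the count statistic of [1]. Repeat until both error probabilities are guaranteed to be at most $n^{-8}$, and call the resulting height $k_2$.

**Stage IV: maximum path and cleaning.** At height $k_2$, let $W(v,w)\in\{0,1\}$ be the current decision. Above it, use the Hungarian algorithm to compute

$$W(v,w)=\max_{\pi}\sum_{i=1}^nW(v_i,w_{\pi(i)}),$$

where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. A pair of height $k\ge k_2$ receives a *dot* if $W(v,w)\ge n^{k-k_2}/2$. Accept $\mathsf H_1$ if the roots receive a dot.

To recover the alignment, match the roots and move down. For each matched pair, apply the cleaning rule of [1] to the table of its children: match two children when their dot is alone in its row and its column.

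**Complexity.** By inclusion–exclusion, (4) is a combination of unrestricted sums indexed by bipartite multigraphs with at most three edges. After parallel edges are merged, these graphs are forests, so each sum costs $O(n^2)$ operations. The sums (5) are obtained in the same way from block sums of $K$.

Stages I and II therefore cost $O(dN^2)$ arithmetic operations. Each further centering multiplies the cost by about four, and Stage IV adds $O(N^2)$. Stage III will need at most $\log^*n+O(1)$ rounds, so the total is $O(4^{\log^*n}dN^2)$.

### 4.2 Theoretical Guarantees

The following result is proved in Appendixes A and B.

**Theorem 1 (Detection).** *Let $n\ge2$, $d\ge1$ and $d\rho^2\le1/20$.*

1. *If $h\le H$, then*
$$\frac c{\sqrt{1+H-h}}\le1-R\le\frac C{\sqrt{1+H-h}}.$$
2. *If $h>H$, then $R\le C/(h-H)$. Conversely, for every $A$ there is $c(A)>0$ such that $R\ge c(A)$ whenever $h\le H+A$.*
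3. *If $h\ge H^*+C$, then*
$$\exp\big(-n^{h-H^*+C}\big)\le R\le\exp\big(-n^{h-H^*-C}\big).$$

*The achievability bounds are attained, respectively, by Stage I, by Stages I–II with $m=h-k_1$, and by the full algorithm with $m$ a large constant.*

The next result is proved in Appendix C.

**Theorem 2 (Alignment recovery).** *Under the same assumptions, let $v$ be a node of height $k$.*

1. *If $k\ge H^*+C$, then for every $\sigma$ the algorithm matches $v$ to $\sigma(v)$ with probability at least $1-\exp(-n^{k-H^*-C})$.*
2. *If $\sigma$ is uniform on $\mathcal G$, then every estimator satisfies*
$$\mathbb P\{\hat\sigma(v)=\sigma(v)\}\le n^{-(\min\{h,H^*\}-k-C)/4}.$$

### Discussion

As $h\to\infty$, Theorem 1 gives a sharp threshold at

$$h\,d\rho^2=2\sqrt d\,\arctan(1/\sqrt d).$$

The constant rises from $\pi/2$ at $d=1$ to $2$ as $d\to\infty$. The group size does not affect it. In fact, enlarging the groups from three members to any number changes the critical depth by only $O(1)$.

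For fixed $n,d,\rho$, part 3 shows that the risk decays exponentially in the number of rows. The exponent per row is $n^{-H^*+O(1)}$. It is positive for every $\rho>0$, but it vanishes faster than any power of $\rho$.

**Remark 1.** Theorem 2 identifies a resolution limit that does not improve with the size of the database. Groups of $n^{H^*+O(1)}$ rows can be re-identified, while much smaller groups cannot. A union bound also gives error-free partial recovery in the sense of [1]. If $n^{k-H^*-C}\ge2\log N$, then *all* nodes of height $k$ are matched correctly with probability at least $1-1/N$.

**Remark 2 (Other record laws).** Call the law of a matched pair *$\Lambda$-regular* if its two records are conditionally IID given a latent variable, the ratio $L_0$ exists, and

$$0<\chi_0\le\tfrac12,\qquad\mathbb E_0(L_0-1)^4\le\Lambda\chi_0^2.$$

The spectral theorem then gives $L_0(x,y)-1=\sum_\alpha\lambda_\alpha f_\alpha(x)f_\alpha(y)$, with centered orthonormal functions $f_\alpha$. Put $\omega^2=\sum_\alpha\lambda_\alpha^4$. Theorems 1 and 2 hold for every such law, with constants depending only on $\Lambda$, and with

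$$H=\frac2\omega\arctan\frac\omega{\chi_0}+\kappa_n\log\frac1{\chi_0}.\tag{6}$$

The Appendixes prove this general version.

## 5 The Error Trade-off in the Critical Window

When $h-H$ stays bounded, $\chi_h$ stays bounded away from zero and infinity (Lemma 2 below). It turns out that this one number determines the whole limiting trade-off.

Fix $n$, and let $f(x)=\sum_{m=1}^nx^m/m!$. Write $f^{-J}$ for the $J$-th iterate of its inverse on $[0,\infty)$. For $\chi>0$, take an $n^J\times n^J$ array of IID $\mathcal N(1,f^{-J}(\chi))$ entries. Apply recursion (1) to it $J$ times, and call the result $V_J$. The following is proved in Appendix D.

**Theorem 3 (Universal trade-off).** *Fix $n$ and $\Lambda$. Consider a sequence of $\Lambda$-regular laws and depths $h$ such that $\chi_0\to0$ and $\chi_h\to\chi\in(0,\infty)$. Then $V_J$ converges in distribution, as $J\to\infty$, to a random variable $V_{n,\chi}$. Under $\mathsf H_0$, $L_h$ converges in distribution to the same variable. Consequently, for every $\gamma>0$,*

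$$\min\big(\gamma P_{\rm FA}+P_{\rm MD}\big)\longrightarrow\mathbb E\min\{\gamma,V_{n,\chi}\}.$$

For $n=2$, recursion (1) reads $(L_{11}L_{22}+L_{12}L_{21})/2$. With independent entries, this is the partition-function recursion of the directed polymer on the diamond lattice, whose critical limit was constructed in [15]. Theorem 3 shows that the same limit describes an optimal statistical test, although the entries of the likelihood table are dependent.

## 6 Comparison with Previous Work

The detectors of [1, 3, 4, 5] are invariant under all permutations of the rows. Any such detector has the same error probabilities on nested data as on a flat database with $N$ rows. By (A.3) below, applied with one level of size $N$, it satisfies

$$P_{\rm FA}+P_{\rm MD}\ge1-C\sqrt{d\rho^2}.$$

For example, take $d=1$, $n=2$ and $\rho^2=(1+\epsilon)\pi/(2\log_2N)$, with $\epsilon>0$ fixed. The risk of all these detectors tends to one, while the risk of the proposed detector tends to zero. Its cost has the same order as computing the table of inner products in [1]. If $1+\epsilon$ is replaced by $1-\epsilon$, the risk of every detector tends to one.

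We have not optimized the constants in Theorems 1 and 2, so they do not give useful numerical bounds for shallow trees.

## Appendix A – Analysis of the Soft Scores

### The Gaussian law is regular

A matched pair can be written as $\sqrt\rho\,Z+\sqrt{1-\rho}\,Z'$ and $\sqrt\rho\,Z+\sqrt{1-\rho}\,Z''$, with independent standard Gaussian vectors. It is therefore conditionally IID. For $p=0,\dots,4$, Gaussian integration gives

$$\mathbb E_0L_0^p=(1-\rho^2)^{-d(p-1)/2}\big(1-(p-1)^2\rho^2\big)^{-d/2}=1+\binom p2d\rho^2+O(d^2\rho^4).$$

Taking the fourth difference in $p$ yields $\mathbb E_0(L_0-1)^4=O(d^2\rho^4)$. Also $d\rho^2\le\chi_0\le1/19$, so $\Lambda$ is an absolute constant.

By Mehler's formula, $\chi_0=(1-\rho^2)^{-d}-1$ and $\omega^2=(1-\rho^4)^{-d}-1$. Hence $\chi_0$ and $\omega$ equal $d\rho^2$ and $\sqrt d\rho^2$, up to factors $1+O(d\rho^2)$.

The first term of (6) is $\int_{\chi_0}^\infty2\,dx/(x^2+\omega^2)$. It is at most $2/\chi_0$, decreasing in both $\chi_0$ and $\omega$, and homogeneous of degree $-1$. Thus (2) and (6) differ by $O(1)$. The proofs use $H$ only through Lemma 2, which is unaffected by such a change. From now on, constants may depend on $\Lambda$.

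### Second moments

Call an array *admissible with weights $(\lambda_\alpha)$* if

$$S(v,w)=\sum_\alpha\lambda_\alpha\xi_{v\alpha}\eta_{w\alpha},\qquad\sum_\alpha\lambda_\alpha^2<\infty,$$

where the random sequences $\xi_v,\eta_w$ are all independent, and each has centered orthonormal coordinates. They need not be identically distributed. Under $\mathsf H_0$, the array $S_0$ is admissible.

**Lemma 1.** *For $2\le r\le n$, recursion (4) preserves admissibility. The new weights are the products $\lambda_{\alpha_1}\cdots\lambda_{\alpha_m}$, one for each multiset of indices of size $1\le m\le r$.*

*Proof.* For a multiset $\boldsymbol\alpha$ of size $m$, let $\boldsymbol\alpha!$ be the product of the factorials of its multiplicities. Define

$$\xi_{v\boldsymbol\alpha}=\frac1{\sqrt{(n)_m\,\boldsymbol\alpha!}}\sum_{\mathbf i}\prod_{s=1}^m\xi_{v_{i_s}\alpha_s},$$

and define $\eta_{w\boldsymbol\alpha}$ in the same way. Two products are orthogonal unless they assign the same indices to the same children. Hence the new variables are centered and orthonormal. Now substitute the expansion of $S_k$ into (4). Each multiset arises from $m!/\boldsymbol\alpha!$ ordered tuples, which gives the stated weights. ∎

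Let $u_k$ and $z_k$ be the sums of the squares and of the fourth powers of the weights at height $k$. Thus $u_0=\chi_0$ and $z_0=\omega^2$. When $r=n$, we have $u_k=\chi_k$. Lemma 1 gives

$$u_{k+1}=u_k+\frac{u_k^2+z_k}2+\sum_{m=3}^rb_m,\tag{A.1}$$

where $b_m$ is the sum of the squared products over the multisets of size $m$. By separating the multisets that have a repeated index, we get, for $m\ge2$,

$$\frac{u_k^m}{m!}\le b_m\le\min\Big\{u_k^m,\ \frac{u_k^m}{m!}+z_ku_k^{m-2}\Big\}.\tag{A.2}$$

Every squared weight is at most $\chi_0\le1/2$, and $1+u_{k+1}\le\prod(1-\lambda^2)^{-1}$, where the product is over the weights at height $k$. Together with (A.2), this gives

$$1+u_{k+1}\le\min\big\{e^{2u_k},(1+u_k)^n\big\}.\tag{A.3}$$

Finally, the orthogonal expansion of $S_k$ consists of some of the terms of the expansion of $L_k-1$. Therefore

$$\mathbb E_0[(L_k-1)S_k]=u_k.\tag{A.4}$$

**Lemma 2.** *Let $r=\min\{n,3\}$ or $r=n$. Fix $\delta\in(0,1/4]$, and let $k(\delta)=\min\{k:u_k\ge\delta\}$. Then $k(\delta)=H+O_\delta(1)$. Moreover, for every fixed $A$,*

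$$u_k\asymp_A\frac1{1+(H-k)_+}\qquad\text{for }0\le k\le H+A.$$

*Proof.* For $k<k(\delta)$ we have $u_k+u_k^2/2\le u_{k+1}\le u_k/(1-u_k)$. Hence

$$\frac13\le\frac1{u_k}-\frac1{u_{k+1}}\le1.\tag{A.5}$$

It follows that $k(\delta)\le3/u_0$ and $u_{k(\delta)}\le1/2$. If $u_0\ge\delta$, then $k(\delta)=0$ and $H=O_\delta(1)$. So assume $u_0<\delta$.

Lemma 1 also gives $z_k\le z_{k+1}\le z_k/(1-z_k)$. Since $\omega\le u_0$, we get, for $k\le k(\delta)$,

$$\omega^2\le z_k\le\frac{\omega^2}{1-k\omega^2}\le\frac{\omega^2}{1-3u_0}.$$

For $k<k(\delta)$, write $u=u_k$. By (A.1) and (A.2),

$$u_{k+1}-u=\frac{u^2+\omega^2}2+\beta u^3+O(\omega^2u+u^4),$$

where $\beta=0$ if $n=2$ and $\beta=1/6$ otherwise.

Let $F(x)=(2/\omega)\arctan(\omega/x)$. Then

$$F'(x)=-\frac2{x^2+\omega^2},\qquad F''(x)=\frac{4x}{(x^2+\omega^2)^2},\qquad F'''(x)=O(x^{-4}).$$

Using $\omega\le u$, Taylor's formula gives

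$$\begin{aligned}F(u_{k+1})-F(u)&=-1+\big(\tfrac12-2\beta\big)u+O(\omega^2/u+u^2),\\ \log u_{k+1}-\log u&=\tfrac12u+O(\omega^2/u+u^2).\end{aligned}$$

Since $\kappa_n=1-4\beta$, the function $G(x)=F(x)-\kappa_n\log x$ satisfies

$$G(u_{k+1})-G(u_k)=-1+O(\omega^2/u_k+u_k^2).$$

The error terms have a bounded sum. Indeed, $\sum u_k^2\le2\sum(u_{k+1}-u_k)\le1$. Also, (A.5) gives $u_k^{-1}\le3(u_k^{-2}-u_{k+1}^{-2})$, so $\sum\omega^2/u_k\le3\omega^2/u_0^2\le3$.

Since $G(u_0)$ equals (6) and $G(u_{k(\delta)})=O_\delta(1)$, the first claim follows.

For the second claim, take $\delta=1/4$. For $k\le k(\delta)$, sum (A.5). For the $O_A(1)$ remaining heights, use monotonicity of $u_k$ and (A.3). ∎

### Fourth moments

For an admissible array, let $a_k=\max_{v,w}\|S_k(v,w)\|_4$.

**Lemma 3.** *Suppose $a_0^4\le\Lambda u_0^2$. There are $\delta_0\in(0,1/4]$ and $C$, depending only on $\Lambda$, such that $a_k\le C\sqrt{u_k}$ for all $k\le k(\delta_0)$ and all $2\le r\le n$.*

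*Proof.* First consider the sum of the entries of a $q\times q$ block at height $k$, divided by $q$. In its fourth moment, a term vanishes if some row or column occurs exactly once. At most $9q^4$ terms remain, so the fourth norm is at most $\sqrt3\,a_k$. This argument applies to any degenerate array.

At most $6q^3$ of the remaining terms lie in one row or in one column. Each of the others has expectation $u_k^2$ or $z_k\le u_k^2$. Hence we also have

$$\Big\|\frac1q\sum S_k(v,w)\Big\|_4^4\le\frac6q\,a_k^4+9u_k^2.\tag{A.6}$$

Next we bound the nonlinear part of (4). If $\mathbb E[Z'\mid Z]=0$, then expanding and using Hölder's inequality gives

$$\|Z+Z'\|_4^4\le\|Z\|_4^4+8\|Z\|_4^2\|Z'\|_4^2+3\|Z'\|_4^4.$$

Thus $\|Z+Z'\|_4^2\le\|Z\|_4^2+4\|Z'\|_4^2$. Apply this one variable at a time to a Hoeffding decomposition $g=\sum_Ig_I$. The result is

$$\|g\|_4^2\le\sum_I4^{|I|}\|g_I\|_4^2.$$

The term of order $m$ in (4) has $\binom nm^2$ Hoeffding components. Each involves $2m$ variables, and is an $m\times m$ permanent divided by $(n)_m$. The factors along a matching are independent, so each component has fourth norm at most $a_k^m/\binom nm$. The sum $E_k$ of the terms with $m\ge2$ therefore satisfies

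$$\|E_k\|_4^2\le\sum_{m=2}^r(16a_k^2)^m.\tag{A.7}$$

For $a_k$ below a small absolute constant, it follows that $\|E_k\|_4\le20a_k^2$ and $a_{k+1}\le2a_k$. Now unroll four steps, and use (A.6) with $q=n^4\ge16$. For sufficiently small $a_k$,

$$a_{k+4}\le(3/8)^{1/4}a_k+\sqrt{3u_k}+Ca_k^2\le0.9\,a_k+2\sqrt{u_k}.$$

Put $C_1=\max\{20,\Lambda^{1/4}\}$, and choose $\delta_0$ so that $C_1\sqrt{\delta_0}$ is small enough for these estimates. By induction, $a_k\le C_1\sqrt{u_k}$ at the multiples of four up to $k(\delta_0)$. The intermediate heights lose a factor of at most 8. ∎

**Lemma 4.** *For $k\le H$, the advantage of $\phi_k$ is at least $c/\sqrt{1+H-k}$.*

*Proof.* Here $r\le3$. By Lemmas 2 and 3, $a_k\le C\sqrt{u_k}$ up to height $H-O(1)$. The sum in (A.7) has at most two terms, so $a_k$ stays bounded over the remaining $O(1)$ heights. Thus $a_k\le C\sqrt{u_k}$ for all $k\le H$. Lemma 2 also gives $\chi_k\le Cu_k$.

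We have $\|S_k-\bar S_k\|_2^2\le a_k^4/(B^2u_k)\le Cu_k/B^2$. By (A.4) and the Cauchy–Schwarz inequality,

$$\mathbb E_0[(L_k-1)\bar S_k]\ge u_k-Cu_k/B\ge u_k/2$$

for a large constant $B$. The advantage is therefore at least $\sqrt{u_k}/(4B)$, and Lemma 2 completes the proof. ∎

## Appendix B – Proof of Theorem 1

### Achievability

Every step of the algorithm commutes with automorphisms, and the simulated data are IID. Its error probabilities therefore do not depend on $\sigma$, and we take $\sigma$ to be the identity. Lemma 4 gives the lower bound in part 1, as well as the constant $\delta_1$.

**Lemma 5.** *Both error probabilities of Stage II are at most $C/(m\delta_1^4)$.*

*Proof.* Regard the nodes of height $k_1$ as the leaves of a tree of depth $m$. Write $X_i,Y_i$ for everything that they carry. Under either hypothesis, the pairs $(X_i,Y_i)$ are IID. By degeneracy, a product of entries of $K$ has mean zero whenever some leaf occurs exactly once among all of its row and column indices. Write $T_s$ for (5) at the roots.

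*The mean.* Under $\mathsf H_0$, $\mathbb ET_s=0$. Under $\mathsf H_1$, only the terms with $\{i,i'\}=\{j,j'\}$ contribute, so

$$\mathbb ET_s=\big(\mathbb EK(1,1)\big)^2+\mathbb E[K(1,2)K(2,1)].$$

Condition on the latent variables of the two nodes. Then $K(1,2)$ and $K(2,1)$ are independent. They have equal conditional means, because $K$ is a symmetric function of its two arguments. So the last expectation is nonnegative, and $\mathbb ET_s\ge\delta_1^2$.

*The variance.* The following bounds hold under both hypotheses. First let $v,w$ lie $s$ levels above the leaves. The expansion of $\mathbb ET_s(v,w)^2$ has eight leaf indices, and a nonzero term uses at most four distinct leaves. There are $O(n^{4s})$ such terms, each at most 16 in absolute value, while $|\mathcal P_s(v)|\ge n^{2s}/2$. Hence

$$\mathbb ET_s(v,w)^2\le C.\tag{B.1}$$

Now let $s\le t$ and $q=n^{m-t}$. Summing over the nodes at level $t$, we have

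$$T_s=\frac1q\sum_{v,w}T_s(v,w),\qquad T_t=\frac1q\sum_{v',w'}T_t(v',w').$$

By degeneracy and independence, two summands can have nonzero covariance in only two cases: all four nodes coincide, or $v\ne w$ and $\{v,w\}=\{v',w'\}$. For $s=t$, this and (B.1) give $\operatorname{Var}T_s\le C$, for a tree of any depth.

For $s<t$, the second case contributes nothing. In each product, the leaves below $v$ form one pair from $\mathcal P_s(v)$ and one pair from $\mathcal P_t(v)$. These pairs are different sets, so some leaf occurs exactly once. Therefore

$$|\operatorname{Cov}(T_s,T_t)|=\frac1q\big|\operatorname{Cov}\big(T_s(v,v),T_t(v,v)\big)\big|\le Cn^{t-m},$$

where we used the variance bound for a tree of depth $t$. It follows that

$$\operatorname{Var}\sum_sT_s\le Cm+C\sum_{t\le m}t\,n^{t-m}\le C'm.$$

Chebyshev's inequality completes the proof. ∎

Taking $m=h-k_1$ proves the upper bound in part 2.

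For Stage III we use an inequality of Arcones and Giné [16, Proposition 2.3(c)]. Let $Z_1,\dots,Z_n$ be IID. Let $g$ be symmetric, with $\mathbb Eg(z,Z_1)=0$ for all $z$, $|g|\le b$, and $\mathbb Eg(Z_1,Z_2)^2\le s^2$. Then, for $t>0$,

$$\mathbb P\Big\{\Big|\frac1n\sum_{i\ne j}g(Z_i,Z_j)\Big|\ge t\Big\}\le C\exp\Big(-\frac{ct}{s+(b^2t/n)^{1/3}}\Big).\tag{B.2}$$

**Lemma 6.** *If $m$ is a sufficiently large constant, then $k_2\le H^*+C$.*

*Proof.* Suppose that the current test has both error probabilities at most $\epsilon\le1/8$. Its centered version $K$ has mean at least $3/4$ on a matched pair. On an independent pair, it has mean zero and second moment at most $8\epsilon$.

Split $\frac1n\sum_{i,j}K(v_i,w_j)$ into its diagonal and off-diagonal parts. Apply Hoeffding's inequality to the first. Apply (B.2) to the second, after symmetrizing the kernel. With a deviation of $3/16$ in each part, both new error probabilities are at most

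$$\epsilon'=C\exp\big(-c\min\{\epsilon^{-1/2},n^{1/3}\}\big).$$

Put $y=(c/4)\epsilon^{-1/2}$. Once $\epsilon$ is below a small constant, each round takes $y$ to at least $e^y$, as long as $\epsilon^{-1/2}\le n^{1/3}$. Lemma 5 provides such a starting value with $m$ constant.

After $\log^*n+O(1)$ rounds, the error bound is therefore $C\exp(-cn^{1/3})$. This is at most $n^{-8}$ when $n$ exceeds an absolute constant $n_0$. For $n\le n_0$, Lemma 5 gives $n^{-8}$ directly if $m$ is a large enough constant. ∎

Now consider Stage IV at height $k\ge k_2$, and put $q=n^{k-k_2}$. The number $W(v,w)$ is the largest number of accepted height-$k_2$ pairs along any isomorphism of the two subtrees, cut at height $k_2$. There are $(n!)^{(q-1)/(n-1)}\le n^q$ such isomorphisms.

For an independent pair, the $q$ decisions along a fixed isomorphism are independent. At least half of them accept with probability at most $2^qn^{-4q}$. For a matched pair, the same bound applies to rejections along the true isomorphism. In both cases,

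$$\mathbb P\{\text{the dot decision is wrong}\}\le n^q2^qn^{-4q}\le n^{-2q}.\tag{B.3}$$

At the roots, (B.3) and Lemma 6 give the upper bound in part 3.

### Converse

We have $1-R=\frac12\mathbb E_0|L_h-1|\le\frac12\sqrt{\chi_h}$. Lemma 2 then gives the upper bound in part 1.

The Cauchy–Schwarz inequality gives $(\mathbb E_0\sqrt{L_h})^2\le2R$. Hölder's inequality gives $(\mathbb E_0\sqrt{L_h})^2\,\mathbb E_0L_h^2\ge1$. Hence

$$R\ge\frac1{2(1+\chi_h)}.\tag{B.4}$$

With Lemma 2, this proves the converse in part 2.

For part 3, take $r=n$ and set $k_*=k(1/4)+\log^*n-4=H^*+O(1)$. We claim that

$$1+\chi_k\le\sqrt n\qquad\text{for }0\le k\le k_*.\tag{B.5}$$

For $k<k(1/4)$, this holds because $5/4<\sqrt2$. For larger $k$, let $t_0=1$ and $t_{j+1}=e^{t_j}$. By (A.3), the numbers $y_k=3(1+\chi_k)$ satisfy $y_{k+1}\le e^{y_k}$. Also $y_{k(1/4)}\le t_2$. So, for $k(1/4)\le k\le k_*$,

$$y_k\le t_{\log^*n-2}<\log n\le\sqrt n,$$

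which proves (B.5).

Now iterate the second bound in (A.3), starting at height $\max\{k_*,0\}$. This gives $\log(1+\chi_h)\le n^{h-k_*+1}$. Substituting into (B.4) completes the proof of Theorem 1. ∎

## Appendix C – Proof of Theorem 2

### Achievability

Consider $v$ and each of its ancestors below the root. For each such node $v'$, look at the table formed by the children of its parent and the children of the parent's true partner. The row of $v'$ and the column of $\sigma(v')$ contain $2n-1$ cells. If all these cells are decided correctly, for every $v'$, then $v$ is matched correctly.

For $k>k_2$, (B.3) therefore bounds the failure probability by

$$\sum_{j\ge k}2n\cdot n^{-2n^{j-k_2}}\le\sum_{j\ge k}2^{-n^{j-k_2}}\le\exp\big(-n^{k-k_2-2}\big).$$

Lemma 6 completes the proof of part 1.

### Converse

Let $\ell=\min\{h,k_*\}$. We may assume $k<\ell$, since otherwise the bound is trivial for large $C$. Reveal the partner of the height-$\ell$ ancestor of $v$. The data outside these two subtrees are then irrelevant, and $\sigma(v)$ is a priori uniform on $q=n^{\ell-k}$ nodes.

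Let $L^{(w)}$ be the likelihood ratio of the two subtrees given $\sigma(v)=w$. It is the product of $L_k(v,w)$ and one factor for each height $j=k,\dots,\ell-1$. That factor is the normalized $(n-1)\times(n-1)$ permanent of the values of $L_j$ between the siblings of the height-$j$ ancestors of $v$ and $w$.

Under $\mathsf H_0$, these factors are independent. By the computation in Lemma 1, the factor at height $j$ has second moment at most $1+\chi_{j+1}$. Hence (B.5) gives

$$\mathbb E_0(L^{(w)})^2\le\prod_{j=k}^\ell(1+\chi_j)\le n^{(\ell-k+1)/2}.$$

The largest possible probability of success is

$$\frac1q\,\mathbb E_0\max_wL^{(w)}\le\frac1q\Big(\sum_w\mathbb E_0(L^{(w)})^2\Big)^{1/2}\le n^{-(\ell-k-1)/4}.$$

Since $k_*=H^*+O(1)$, part 2 follows. ∎

## Appendix D – Proof of Theorem 3

We use Lindeberg's replacement method, as in [17], but replace a whole row or column at a time. In this Appendix $r=n$. Constants may depend on $n,\chi,\Lambda$, but not on $J$.

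**The variances.** The hypotheses force $h\to\infty$. All squared weights are at most $\chi_0$, so $z_k\le\chi_0\chi_k\to0$, uniformly for $k\le h$. By (A.1) and (A.2), $\chi_{k+1}=f(\chi_k)+o(1)$ for $k<h$. Thus, for each fixed $J$,

$$\chi_{h-J}\to f^{-J}(\chi).$$

The right side decreases to zero as $J\to\infty$.

**The hybrid arrays.** Fix a large $J$, and write the $n^J\times n^J$ array at height $h-J$ in admissible form:

$$L_{h-J}(v,w)-1=\sum_\alpha\lambda_\alpha\xi_{v\alpha}\eta_{w\alpha}.$$

Replace the sequences $\xi_v$, and then the sequences $\eta_w$, one at a time by independent standard Gaussian sequences. Every intermediate array is admissible with the same weights.

Replacing one side of an entry makes it conditionally Gaussian, with the same conditional variance. By Jensen's inequality, this multiplies its fourth moment by at most 3. Lemma 3, applied to the original array, therefore shows that all hybrid entries have fourth moment at most $C\chi_{h-J}^2$.

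Apply Lemma 3 again, this time to each hybrid. Far enough along the sequence, the centered entries have fourth norm as small as we wish at all but the top $J_0$ levels, where $J_0$ does not depend on $J$. At the top levels the fourth norms remain bounded, because the fourth norm of a normalized permanent is at most the $n$-th power of the largest fourth norm of an entry.

**The effect of one row.** Every monomial of the output contains one entry of row $v$ of the likelihood array. So the output equals $V+D$, where $V$ does not involve $\xi_v$ and $D$ is linear in $\xi_v$. We claim that

$$\|D\|_4\le Cn^{-2J/5}.\tag{D.1}$$

Let $D_j(w)$ be the part linear in $\xi_v$ of the entry that pairs the $j$-th ancestor of $v$ with $w$. Expanding the permanent along that ancestor's row gives

$$D_{j+1}(w)=\frac1n\sum_{l=1}^nD_j(w_l)+\frac1n\sum_{l=1}^nD_j(w_l)(M_l-1),\tag{D.2}$$

where $M_l$ is the normalized permanent of the complementary minor. Iterating (D.2) writes $D$ as a sum of $2^J$ terms, according to which of the two operations is used at each level.

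The minor involves different rows and columns from $D_j(w_l)$, so the two are independent. The second operation therefore multiplies the largest fourth norm by at most $\theta_j=\max\|M_l-1\|_4$.

Given all the rows, the intermediate terms at distinct nodes $w$ of one level are independent and centered. Hence a run of $t$ consecutive uses of the first operation multiplies the largest fourth norm by at most $3^{1/4}n^{-t/2}$. Each term has at most one more run than it has uses of the second operation. Summing over the terms gives

$$\|D\|_4\le C\prod_{j<J}\big(n^{-1/2}+2\theta_j\big).$$

If the centered entries at level $j$ have fourth norm at most $a$, then $\theta_j\le(1+a)^{n-1}-1$. We can thus choose $J_0$ so that all but $J_0$ of the factors are at most $n^{-2/5}$, and the others are bounded. This proves (D.1). The same argument applies to a column.

**Replacement.** Let $g$ be smooth and compactly supported. Given all the other sequences, the first two moments of $D$ do not change when $\xi_v$ is replaced. By Taylor's formula and (D.1), one replacement changes the mean of $g$ at the output by at most $C\|g'''\|_\infty n^{-6J/5}$. There are $2n^J$ replacements in all.

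In the final array, condition on the $\eta_w$. The centered rows are then IID Gaussian vectors, with covariances $\sum_\alpha\lambda_\alpha^2\eta_{w\alpha}\eta_{w'\alpha}$. Since $z_{h-J}\to0$, these covariances converge in probability to $f^{-J}(\chi)\mathbf 1\{w=w'\}$. For fixed $J$, the output of the final array thus converges in distribution to $V_J$. Along the given sequence, we obtain

$$\limsup\big|\mathbb E_0g(L_h)-\mathbb Eg(V_J)\big|\le C\|g'''\|_\infty n^{-J/5}.$$

It follows that $\mathbb Eg(V_J)$ is a Cauchy sequence in $J$, and that $\mathbb E_0g(L_h)$ converges to its limit. The variables $L_h$ are tight, being nonnegative with mean one. Both sequences therefore converge in distribution to the same law, which depends only on $n$ and $\chi$.

Finally, the Neyman–Pearson lemma gives $\min(\gamma P_{\rm FA}+P_{\rm MD})=\mathbb E_0\min\{\gamma,L_h\}$. The integrand is bounded and continuous on $[0,\infty)$, which proves the last claim. ∎
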